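# Rings, junctions and a short proof of the parsimonious property

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the parsimonious property of Goemans and Bertsimas. For symmetric nonnegative connectivity requirements and costs obeying the triangle inequality, the property states that the value of the cut relaxation of the survivable network design problem does not change when any set of vertices is forced to have the least possible degree. The proof replaces every edge by a ring. This meets all the degree constraints at once, at the price of auxiliary nodes of degree at most four, which are then removed by a counting argument.

*Key words:* Network design, LP relaxations, parsimonious property, splitting off.

## 1. Introduction

In this paper, we revisit the linear programming (LP) relaxation of the survivable network design problem. The problem asks for a cheapest multigraph in which every two vertices $i$ and $j$ are joined by $r_{ij}$ edge-disjoint paths. In the relaxation, edges may be bought fractionally, and every cut between $i$ and $j$ must carry weight at least $r_{ij}$. Vertex $i$ therefore has degree at least $\max_j r_{ij}$. Goemans and Bertsimas [6] showed that, under the triangle inequality, one may insist on equality at no extra cost. This *parsimonious property* implies, for instance, that the degree constraints can be dropped from the Held–Karp relaxation of the metric traveling salesman problem.

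The original proof rests on Lovász's splitting-off theorem for Eulerian graphs [8], strengthened so as to protect the requirements of the vertex being split. The simplest proof that we know of is the direct one of Bertsimas and Teo [1], which applies to a wider class of cut covering problems. (A further extension, due to Király, is stated and used in [7].) In outline, one takes an optimal solution of least total weight and an edge $vu$ at a vertex $v$ of excess degree. One shows by uncrossing that there is at most one minimal tight set containing $v$ but not $u$. One then finds a second neighbor of $v$ in that set and shortcuts a small amount of weight. The uncrossing needs a weak supermodularity property of the requirements, which has to be verified separately, and a different cut inequality for each of its two alternatives.

Both proofs search for a good pair of edges at a vertex of arbitrary degree. We avoid this search. An explicit construction gives every vertex its correct degree from the start, and leaves only auxiliary nodes of degree at most four to be removed. At such a node we try two pairings of the edges. If both failed, some set of nodes would send half of its outgoing edges to one place, half to another, and one more edge to a third. The proof needs no secondary objective, minimal tight set, submodularity or supermodularity, and it never derives a new tight set from old ones. The only outside fact about linear programming that it uses is that optimal solutions can be taken rational.

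Several ingredients have precedents. The passage to a multigraph and the use of splitting come from [6], and the statement of our Lemma 3 is the degree-four case of Lovász's theorem. Gadgets that lower degrees to four are standard for edge-disjoint path problems (see Frank [5] and, for digraphs, [2]). Singling out an extreme one among the four parts formed by two cuts is familiar from the proof of weak supermodularity (see [9]). Closest in plan is the work of Chandrasekaran, Chekuri and Kulkarni [3], who replace a vertex by a clique and then apply a reduction theorem of Chekuri and Korula [4]. Their procedure produces hypergraphs rather than graphs. Our contribution is the ring construction and its combination with a direct count in degree four.

Section 2 states the theorem and derives it from two lemmas, which are proved in Section 3. Section 4 shows that the same method yields Lovász's theorem.

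## 2. The parsimonious property

Let $(V,E)$ be a complete undirected graph with at least two vertices. Each pair of distinct vertices has a requirement $r_{ij}=r_{ji}\ge 0$ and a cost $c_{ij}=c_{ji}$. We set $c_{ii}=0$. The *triangle inequality* means that $c_{ik}\le c_{ij}+c_{jk}$ for all $i,j,k\in V$; in particular, it makes the costs nonnegative. Write $\rho_i=\max_{j\ne i}r_{ij}$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. For $D\subseteq V$, consider the linear program

$$
\begin{aligned}
(\mathrm P_D(r))\qquad Z_D(r)=\min\ &\sum_{e\in E}c_ex_e\\
\text{subject to }\ &\sum_{e\in\delta(S)}x_e\ge r_{ij}, && S\subset V,\ i\in S,\ j\in V\setminus S,\\
&\sum_{e\in\delta(\{i\})}x_e=\rho_i, && i\in D,\\
&x_e\ge 0, && e\in E.
\end{aligned}
$$

**Theorem 1** (Goemans and Bertsimas [6]). *If the costs obey the triangle inequality, then $Z_D(r)=Z_\emptyset(r)$ for every $D\subseteq V$.*

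We work with loopless multigraphs whose node set contains $V$. The nodes outside $V$ are called *junctions*. For a node set $S$, let $d(S)$ be the number of edges with exactly one end in $S$. Call such a multigraph *admissible* if

(a) all degrees are even, and every junction has degree at most four;

(b) $d(S)\ge 2r_{ij}$ for every node set $S$ and all $i,j\in V$ with $i\in S$, $j\notin S$.

To define costs, we give every node a *location* in $V$, each vertex of $V$ being located at itself. An edge whose ends are located at $u$ and $v$ costs $c_{uv}$.

**Lemma 2.** *Suppose that $r$ is integral, $c\ge0$, and $x$ is an integral feasible solution to $(\mathrm P_\emptyset(r))$. Then there is an admissible multigraph of cost at most $2\sum_e c_ex_e$ in which each $i\in V$ has degree at most $2\rho_i$.*

To *split* a junction $z$ is to group its edges into pairs, replace each pair $za,zb$ by an edge $ab$, and delete $z$ together with any loops created. Splitting preserves (a) and increases no degree. Under the triangle inequality, it does not increase the cost.

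**Lemma 3.** *Suppose that $r$ is integral. Any junction of an admissible multigraph can be split so that the result is admissible.*

**Proof of Theorem 1.** Since $Z_\emptyset(r)\le Z_D(r)\le Z_V(r)$, it is enough to show that $Z_V(r)\le Z_\emptyset(r)$.

First let $r$ be rational, as it is in [6]. The program $(\mathrm P_\emptyset(r))$ is feasible and bounded below, so it has an optimal vertex $x$, which is rational. Multiplying $r$ and $x$ by a common denominator, we may assume that both are integral.

Take the multigraph of Lemma 2 and remove its junctions one at a time by Lemma 3. We obtain an admissible multigraph on $V$, of cost at most $2Z_\emptyset(r)$, in which each $i$ has degree at most $2\rho_i$. Let $y_e$ be half the number of copies of $e$ in it. By (b), $y$ satisfies the cut constraints. Its degree at $i$ is thus at least $\rho_i$, and hence equal to $\rho_i$. So $y$ is feasible for $(\mathrm P_V(r))$ and costs at most $Z_\emptyset(r)$.

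For real $r$, take nonnegative rational requirements $r^t\le r$ converging to $r$. Optimal solutions to $(\mathrm P_V(r^t))$ are bounded by the degree constraints, and they cost $Z_\emptyset(r^t)\le Z_\emptyset(r)$. Any limit point of them is feasible for $(\mathrm P_V(r))$ and costs at most $Z_\emptyset(r)$. $\square$

## 3. Rings and junctions

In this section, we prove the two lemmas.

**Proof of Lemma 2.** Let $G$ be the multigraph on $V$ with $x_e$ copies of each edge $e$. At each $v\in V$, do the following.

- For every two distinct edges of $G$ at $v$, create a junction located at $v$ and assign it to these two edges.
- Assign $v$ itself to any $\rho_v$ edges of $G$ at $v$. There are enough of them, by the cut constraints for $\{v\}$.

For each edge $uv$ of $G$, join the nodes assigned to it in a cycle, its *ring*, visiting first those located at $u$ and then those located at $v$. (A ring on two nodes is a pair of parallel edges, and a ring on fewer has no edges.) Let $H$ consist of $V$, the junctions, and the edges of all the rings.

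The ring of $uv$ costs at most $2c_{uv}$, which gives the cost bound. A ring adds 0 or 2 to the degree of each of its nodes. Each junction lies on two rings and each $v\in V$ on $\rho_v$ rings, so (a) and the degree bounds hold.

Suppose that (b) fails, say $i\in S$, $j\notin S$ and $d(S)<2r_{ij}$. Call an edge of $G$ *broken* if its ring has nodes both inside and outside $S$. Such a ring contributes at least 2 to $d(S)$, so fewer than $r_{ij}$ edges are broken. Every cut of $G$ between $i$ and $j$ has at least $r_{ij}$ edges, so $G$ has a path of unbroken edges from $i$ to $j$. Since $\rho_i,\rho_j\ge r_{ij}$, each of $i$ and $j$ also lies on the ring of an unbroken edge.

List the unbroken edge just found for $i$, then the edges of the path, then the one found for $j$. Consecutive edges in this list have a common end, so their rings share a node. The first ring contains $i$ and therefore lies inside $S$. Hence so does each ring in turn, and $j\in S$, a contradiction. $\square$

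For example, let $G$ be a star with three edges, with requirement 1 between the leaves and no requirement at the center. The rings are three triangles, each through one leaf and two of the three junctions. The center becomes isolated, and splitting the junctions by Lemma 3 leaves a triangle on the leaves.

**Proof of Lemma 3.** Let $z$ be the junction and $U$ the set of all other nodes. Throughout, $d$ refers to the multigraph before splitting. Call $X\subseteq U$ *tight* if $d(X)=2r_{ij}$ for some $i,j\in V$ with $i\in X$, $j\notin X$.

Suppose that a pairing fails. Then $U$ has a partition into two sets, separating some $i$ from some $j$, with $q<2r_{ij}$ edges between them after the splitting. All degrees are even, so $q$ is even and $q\le 2r_{ij}-2$. For either side $X$ of the partition,

$$2r_{ij}\le d(X)=q+2n(X),$$

where $n(X)$ counts the pairs $za,zb$ with $a,b\in X$. Thus $n(X)\ge1$ on both sides. As there are at most two pairs, $z$ has degree four, each side contains the ends of exactly one pair, and both sides are tight.

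Now suppose that every pairing fails, and let $za_1,\dots,za_4$ be the edges at $z$. The pairing $\{a_1a_2,\,a_3a_4\}$ gives a partition of $U$ into two tight sets, and $\{a_2a_3,\,a_4a_1\}$ gives another. Together they divide $U$ into four parts $Q_1,\dots,Q_4$ such that $a_t\in Q_t$ and $Q_t\cup Q_{t+1}$ is tight for every $t$ (indices modulo 4). By cyclic symmetry, we may assume that $d(Q_1)$ is the smallest of the four values $d(Q_t)$.

Let $i,j$ be a pair for which $Q_1\cup Q_2$ is tight. One of $Q_1,Q_2$ contains $i$ and neither contains $j$, so (b) gives

$$d(Q_1\cup Q_2)=2r_{ij}\le\max\{d(Q_1),d(Q_2)\}=d(Q_2).$$

On the other hand, if $p$ edges join $Q_1$ to $Q_2$, then $d(Q_1\cup Q_2)=d(Q_1)+d(Q_2)-2p$. Hence at least half of the edges leaving $Q_1$ go to $Q_2$. In the same way, at least half go to $Q_4$. But the edge $a_1z$ leaves $Q_1$ and goes to neither, a contradiction. $\square$

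## 4. Concluding remarks and extensions

We close by noting that the same device recovers the splitting-off theorem on which the original proof was built.

**Corollary 4** (Lovász [8]). *Let $G$ be a loopless multigraph on $V\cup\{s\}$ with all degrees even. Then $s$ can be split, whatever its degree, without decreasing the size of a minimum cut between any two vertices of $V$.*

**Proof.** Let $2r_{ij}$ be the size of a minimum cut between $i$ and $j$, and let $s$ have degree $2m$. By Lemma 3, we may assume that $m\ge3$. Pair the edges at $s$ arbitrarily and delete $s$. Replace each pair $sa,sb$ by a path from $a$ to $b$ (closed if $a=b$) through $m-1$ junctions, so that every two of these paths share exactly one junction.

Any cut of the new multigraph is at least as large as a cut of $G$ that divides $V$ in the same way. Indeed, if the cut meets all $m$ paths, put $s$ on a side where it contributes at most $m$ edges. Otherwise some path lies wholly on one side, and we put $s$ there. Every path then has a junction on that side, and so crosses the cut at least once for each of its ends on the other side.

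The new multigraph is therefore admissible. Remove its junctions by Lemma 3. What remains is $G-s$ with some added edges, and each degree equals its value in $G$ or falls short of it by an even number. Such a multigraph is a splitting of $s$. $\square$

Our proof of Theorem 1 is an existence argument. The common denominator may be exponentially large, so it does not give a polynomial-time algorithm. We have also treated only pairwise requirements, which is the setting of the theorem in [6]. For more general cut requirements, we refer the reader to [1].
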